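# Minimax-Optimal Device Scheduling for Over-the-Air Federated Learning with $K$ out of $N$ Devices per Round

Claude

*Autonomous unpublished manuscript*

**Abstract**—Over-the-air federated learning (FL) aggregates model updates through the superposition of radio signals. When only $K$ of $N$ devices are scheduled per round, the aggregate suffers from both receiver noise and sampling variance, and existing bounds for non-convex losses place both in the leading term. We determine their true cost. For $L$-smooth losses with initial gap $\Delta$ and gradient variance $\sigma^2$, over Rayleigh fading with average signal-to-noise ratio (SNR) $\gamma$, the number of rounds needed to reach an expected squared gradient norm $\epsilon^2$ is
$$\Theta\!\left(\frac{L\Delta}{\epsilon^2}\left[1+\frac{\sqrt N}{K}+\frac{\sqrt N}{K^{3/2}\rho}+\frac{\sigma}{\epsilon}\sqrt{\frac1K+\frac1{K^2\rho}}+\frac{\sigma^2}{N\epsilon^2}\right]\right),\qquad \rho=\gamma\ln\frac{eN}{K}.$$
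This holds for every $K$ and every SNR, with universal constants, when $\epsilon$ is small and the model dimension is large. The upper bound is attained by a multi-timescale framework that does not need uniformly bounded gradients. The lower bound allows arbitrary encoders, full feedback, and schedules that depend on both channels and gradients.

## I. Introduction

In federated learning (FL), devices train a common model by sending updates to a server while keeping their data. Over-the-air computation lets them send these updates simultaneously, so that the server receives a noisy sum [2]. If only a few devices are scheduled, this sum is a poor sample of the population. If devices in deep fades are scheduled, aligning their signals amplifies the noise.

Sun *et al.* [1] studied this tradeoff through a probabilistic scheduling framework called PO-FL. Their main result [1, Theorem 1], with a tuned constant learning rate, gives $\min_t\mathbb E\|\nabla f(w^t)\|^2\le\epsilon^2$ after
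$$O\!\left(\frac{L\Delta}{\epsilon^2}\Big(1+\frac{V}{\epsilon^2}\Big)\right)\tag{1}$$
rounds. Here $V$ bounds the sum of the gradient variance, the communication distortion, and the variance caused by scheduling. With heterogeneous data, the last two do not vanish at a stationary point. Sun *et al.* left open how many devices should be scheduled.

Later works widened the setting. Abrar and Michelusi [3] traded bias against variance under unequal path losses. Xiang *et al.* [4] obtained an $O(1/\sqrt T)$ rate under unknown fading statistics. Wen *et al.* [5] obtained the same order with non-coherent detection and partial participation, again with the detection error in the leading term. Control variates and variance reduction over noisy links were studied in [6], [7]. These works do not identify the best possible dependence on the scheduling budget and the SNR.

More is known when messages arrive without error. Gradient differences reduce the cost of sampling and compression [8]–[11]. Carmon *et al.* [12] and Arjevani *et al.* [13] proved the basic oracle lower bounds. Peng *et al.* [14] recently proved that a sum of $N$ individually smooth functions needs $\Omega(\sqrt N L\Delta/\epsilon^2)$ component gradients. Over a noisy shared channel, however, the server does not learn the individual messages, and the noise in successive differences accumulates. The channel converses of Jha *et al.* [15], [16] concern convex losses and have no scheduling budget.

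In this work, we determine the minimax round complexity jointly in the scheduling budget, the SNR, and the gradient variance. We make three contributions.

- We propose a multi-timescale over-the-air FL framework, *MO-FL*. It reduces the coefficient $V$ of the $\epsilon^{-4}$ term in (1) to $\sigma^2/N$. With exact gradients it needs $O(\epsilon^{-2})$ rounds at every SNR (Theorem 1).
- We prove that every term of its bound is necessary (Theorem 2). The terms $1$, $\sigma^2/(N\epsilon^2)$, and $\sqrt N/K$ have counterparts in [12], [13], and [14], respectively. We are not aware of earlier matching bounds for the terms involving the channel. The main tool is a converse for summation with feedback when only $K$ devices transmit at a time (Lemma 3).
- We deduce how many devices must be scheduled to match an ideal uplink. We also show that channel awareness can improve the worst-case order, whereas reports of gradient importance cannot.

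Section II gives the model, Section III the framework and its convergence, and Section IV the converse. Section V concludes.

*Notations:* $\|\cdot\|$ is the Euclidean or operator norm, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. A bar denotes the average over devices, e.g., $\bar a=\frac1N\sum_i a_i$. The constants $C,c>0$ and those in $O(\cdot)$ are universal and may change between occurrences. Mutual information $I$ and differential entropy $\mathsf h$ are in nats.

## II. System Model

### A. Federated Learning

A server and $N$ devices minimize $f=\frac1N\sum_{i=1}^N f_i$ over $\mathbb R^D$, starting from $w^0=0$. As in [1], round $t=0,\dots,T-1$ has four steps.

1. **Broadcasting:** The server sends a model $w^t$, and anything else it knows, over an error-free downlink.
2. **Gradient calculation:** Every device $i$ computes one stochastic gradient $g_i^t$ of $f_i$ at $w^t$.
3. **Scheduling:** The channel gains become known to all. Each device may report $b$ bits without error, such as a quantized gradient norm. The server selects a set $\mathcal S^t$ with $|\mathcal S^t|\le K$, where $1\le K\le N$.
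4. **Uploading:** The scheduled devices transmit over the same $D$ channel uses.

The server finally outputs $w^T$.

### B. Over-the-Air Federated Learning

After normalizing the path loss and the noise power, the server receives
$$y^t=\sum_{i\in\mathcal S^t}h_i^tx_i^t+z^t,\qquad \mathbb E\big[\|x_i^t\|^2\,\big|\,h^t,\mathcal S^t\big]\le\gamma D.\tag{2}$$
All $h_i^t\sim\mathcal{CN}(0,1)$ and $z^t\sim\mathcal{CN}(0,I_D)$ are independent. As in [1], the power limit holds in expectation. A shared random cyclic shift of the $D$ symbols turns it into a per-symbol limit.

A *scheme* is any measurable rule for choosing the models, reports, schedules, and signals that obeys (2) on every problem instance under consideration. It may use memory and both shared and private randomness. Define
$$\rho=\gamma\ln\frac{eN}{K},\qquad \nu=\frac1K+\frac1{K^2\rho},$$
$$\Phi(\epsilon)=1+\frac{\sqrt N}{K}+\frac{\sqrt N}{K^{3/2}\rho}+\frac{\sigma\sqrt\nu}{\epsilon}+\frac{\sigma^2}{N\epsilon^2}.\tag{3}$$

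Our scheme uses truncated channel inversion [2]. Device $i$ is *eligible* in round $t$ if $|h_i^t|^2\ge\frac12\ln(eN/K)$. An eligible device *sends $a_i\in\mathbb R^D$ at scale $A$* by choosing $x_i^t=\sqrt{\rho D/2}\,a_i/(Ah_i^t)$. This obeys (2) if $\mathbb E[\|a_i\|^2\mid h^t,\mathcal S^t]\le A^2$. By rescaling the real part of $y^t$, the server obtains
$$\sum_{i\in\mathcal S^t}a_i+\zeta^t,\qquad \zeta^t\sim\mathcal N\Big(0,\frac{A^2}{\rho D}I_D\Big).\tag{4}$$

## III. The MO-FL Framework

### A. Framework Description

We first need a schedule that serves all devices equally often while using only strong channels. Fix an integer $q\ge1$, and call a device *pending* until it has been scheduled $q$ times. In each round, the *quota-$q$ schedule* selects as many eligible pending devices as the budget allows, lowest indices first.

**Lemma 1.** *There is an integer $\tau_q=O(qN/K+\sqrt N)$ such that, with probability at least $1-1/(16N^2)$, no device is pending after $\tau_q$ rounds.*

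*Proof.* A device is eligible with probability $p=\sqrt{K/(eN)}$. Fix $i$, and call a round *crowded* if at least $K$ other pending devices are eligible. A crowded round serves $K$ devices, so there are at most $qN/K$ such rounds.

Crowdedness depends only on the past and on the current gains of the other devices. Hence the eligibility indicators of $i$ in successive uncrowded rounds are independent Bernoulli$(p)$ variables. Each success serves $i$ if it is still pending.

Put $m=\lceil(2q+8\ln(16N^3))/p\rceil$ and $\tau_q=\lceil qN/K\rceil+m$. By the Chernoff bound, $i$ remains pending with probability at most $e^{-mp/8}\le1/(16N^3)$. A union bound over $i$ gives the probability claim. The bound on $\tau_q$ follows from $\sqrt{N/K}\ln(16N^3)\le N/K+\ln^2(16N^3)$. ∎

We always run this schedule for exactly $\tau_q$ rounds. It *succeeds* if no device remains pending, and $P_q$ denotes the probability of success. MO-FL uses three procedures, in each of which device $i$ holds a vector $a_i$.

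**Sample$(a_i;A,\tau)$.** In each of $\tau$ rounds, schedule the devices with $|h_i^t|^2\ge\ln(2N/K)$, keeping the $K$ strongest if there are more. These devices are eligible, and they send $a_i$ at scale $A$. Output the sum of the received vectors (4), divided by $\tau\,\mathbb E|\mathcal S^t|$.

**Sweep$(a_i;A,\tau)$.** Run the quota schedule with $q=\lceil\tau K/N\rceil$, with scheduled devices sending $a_i$ at scale $A$. On success, output the sum of the received vectors divided by $qNP_q$. Otherwise output $0$.

**Commit$(a_i;A)$.** Let $q_0=\lceil4608/\rho\rceil\le D$ and $\lambda=A/(6\sqrt{q_0})$.

- Split the coordinates into $q_0$ blocks with sizes in $[D/(2q_0),2D/q_0]$. In each block, fix a lattice with minimum distance at least $\lambda$ and covering radius at most $3\lambda/2$ (see Appendix A).
- Device $i$ rounds each block of $a_i$ to a nearest lattice point, obtaining $a_i'$.
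- Draw a shared uniform shift $\varsigma$ modulo $q_0$ and run the quota-$q_0$ schedule. At its $j$-th turn, device $i$ sends block $j+\varsigma$ (mod $q_0$) of $a_i'$ at scale $12\lambda$, with zeros in the other blocks.
- The server rounds every block of every received vector to its lattice. On success, it outputs the total divided by $N$, and we set $\tilde a_i=a_i'$. Otherwise it outputs $0$, and we set $\tilde a_i=0$.

Decoding sums of lattice points is the idea of compute-and-forward [17]. Jeon and Jung [18] combined such computation with opportunistic scheduling.

The parameters of MO-FL depend on the constants $L,\sigma,\Delta,G$ of Section III-B. For a small universal constant $c_0\in(0,1]$, put
$$\delta=c_0\epsilon,\qquad B=\lceil\Phi(\delta)\rceil,\qquad \sigma_B=\sigma/\sqrt B,\qquad n=\lceil L\Delta/\delta^2\rceil.$$
Let $n_1,n_2,n_3$ be the smallest powers of two that are at least $\max\{1,\sigma_B/\delta\}$, $\sqrt N$, and $\sqrt{NK}$, respectively. Since $\sigma_B^2\le N\delta^2$, we have $n_1\mid n_2\mid n_3$. Let $\ell_0=\lceil\log_2(2+G/\delta)\rceil$, and let $\ell_k=1$ for $k\ge1$.

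**Algorithm 1 (MO-FL).** Set $w_0=0$. Device $i$ stores an anchor $c_i=0$, and the server stores $\hat c=0$. For steps $k=0,\dots,n-1$:

1. Broadcast $w_k$ for $B$ rounds. Device $i$ averages its $B$ gradients into $g_{i,k}$.
2. Apply the first case that holds.
   - *Level 3, if $n_3\mid k$.* For $j=\ell_k,\dots,1$, run Commit$(g_{i,k}-c_i;\,3\cdot2^jn_3\delta)$, add $\tilde a_i$ to $c_i$, and add the output to $\hat c$. Then set $\hat g_k=\hat c+\text{Sweep}(g_{i,k}-c_i;\,3n_3\delta,\,n_3B)$.
   - *Level 2, if $n_2\mid k$.* Set $\hat g_k=\hat g_{k-n_2}+\text{Sweep}(g_{i,k}-g_{i,k-n_2};\,3n_2\delta,\,n_2B)$.
   - *Level 1, if $n_1\mid k$.* Set $\hat g_k=\hat g_{k-n_1}+\text{Sample}(g_{i,k}-g_{i,k-n_1};\,3n_1\delta,\,n_1B)$.
   - *Level 0, otherwise.* With $k'=n_1\lfloor k/n_1\rfloor$, set $\hat g_k=\hat g_{k'}+\text{Sample}(g_{i,k}-g_{i,k'};\,3n_1\delta,\,B)$.
3. Set $w_{k+1}=w_k-(\delta/L)\,\hat g_k/\|\hat g_k\|$, with $0/0=0$.

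Output $w^T=w_{\hat k}$, where $\hat k$ is uniform among the indices with $\|\hat g_k\|\le\frac2n\sum_j\|\hat g_j\|$.

Each level clears an error that would otherwise accumulate. Level 1 does so for the errors made in transmitting mini-batch fluctuations, level 2 for sampling errors, and level 3 for receiver noise. The normalized steps and nested differences follow [8], [9], and the anchors are control variates in the manner of [10].

### B. Convergence Analysis

**Assumption 1** (Smoothness). Every $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2** (Stochastic gradients). Given the past and $w^t$, the vectors $g_i^t$ are independent across devices, with mean $\nabla f_i(w^t)$ and $\mathbb E\|g_i^t-\nabla f_i(w^t)\|^2\le\sigma^2$.

**Assumption 3** (Initial point). $f(0)-\inf f\le\Delta$, and $\|\nabla f_i(0)\|\le G$ for all $i$.

In contrast to [1], gradients are bounded only at the initial point. The next lemma gives the accuracy of the three procedures.

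**Lemma 2.** *Suppose that the inputs are determined before the call and satisfy $\|a_i\|_{L^2}\le A$. Then each procedure obeys (2), and its error has zero mean given everything before the call. Moreover:*

1. *Sample takes $\tau$ rounds and estimates $\bar a$ with mean square error (MSE) at most $16\nu A^2/\tau$.*
2. *If $\tau\ge N/K+\sqrt N$, Sweep takes $O(\tau)$ rounds and estimates $\bar a$ with MSE at most $CA^2\big(\frac1{K^2\rho\tau}+\frac1{N^2}\big)$.*
3. *Commit takes $\tau_{q_0}=O\big(\frac NK(1+\frac1\rho)+\sqrt N\big)$ rounds and ensures $\|a_i-\tilde a_i\|_{L^2}\le A/2$. It estimates $\frac1N\sum_i\tilde a_i$ with MSE at most $\tau_{q_0}A^2N^{-2}e^{-D/(5q_0)}$.*

*Proof.* See Appendix A. ∎

**Theorem 1.** *Under Assumptions 1–3, for every $\epsilon>0$, MO-FL obeys (2), uses no reports, and runs for a deterministic number of rounds*
$$T\le C\,\Phi(\epsilon)\left(\frac{L\Delta}{\epsilon^2}+\sqrt{NK}\,\ln\Big(2+\frac G\epsilon\Big)\right).\tag{5}$$
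*Its output satisfies $\mathbb E\|\nabla f(w^T)\|^2\le\epsilon^2$. The only requirement on the dimension is $D\ge C(1+1/\rho)\ln\big(T(2+G/\epsilon)\big)$.*

*Proof.* See Appendix B. ∎

The $\epsilon^{-4}$ term of (5) is $L\Delta\sigma^2/(N\epsilon^4)$. It does not depend on $K$, $\gamma$, or $G$, even when one device is scheduled per round.

**Remark 1.** With unequal average SNRs $\gamma_i$, Theorem 1 holds with $\gamma=\min_i\gamma_i$, and Theorem 2 below holds with $\gamma=\max_i\gamma_i$. With unequal dataset sizes $m_i$ as in [1], apply Theorem 1 to the functions $Nm_if_i/\sum_jm_j$. This multiplies $L$, $\sigma$, and $G$ by at most $N\max_im_i/\sum_jm_j$.

## IV. Limits of Channel and Gradient-Importance Aware Scheduling

### A. Limits of Aggregation

In an *aggregation protocol*, each device holds one input, and steps 3 and 4 of Section II-A are repeated for a fixed number of rounds. The transcript $\Pi$ is public. It consists of the shared randomness, gains, reports, schedules, and channel outputs. The gains may have any law independent of the inputs, and the reports have total length at most $\beta$ nats. Instead of imposing a power limit, we track the received energy
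$$W=\sum_t\sum_{i\in\mathcal S^t}|h_i^t|^2\|x_i^t\|^2.$$

For $X\in\mathbb R^d$, write $\mathsf P(X|U)=e^{2\mathsf h(X|U)/d}/(2\pi e)$. We use the conditional entropy power inequality: if $X_1,\dots,X_\ell$ are independent given $U$ and have finite conditional entropies, then
$$\mathsf P(X_1+\dots+X_\ell\,|\,U)\ge\sum_i\mathsf P(X_i|U).\tag{6}$$
This follows from the classical inequality [20, Ch. 17] and the convexity of log-sum-exp.

**Lemma 3.** *Let the inputs $\xi_i\sim\mathcal N(0,I_d)$ be independent. Put $s=\sum_i\xi_i$, $M=\lceil N/K\rceil$, and $\mathsf h_0=\frac d2\ln(2\pi e)$. Every aggregation protocol satisfies*
$$\mathsf h\big(s/\sqrt N\,\big|\,\Pi\big)\ge\mathsf h_0-(\beta+K\,\mathbb EW)/N,\tag{7}$$
$$\mathsf h\big(s/\sqrt M\,\big|\,\Pi\big)\ge\mathsf h_0-\beta-2\,\mathbb EW/N.\tag{8}$$

*Proof.* Assume $\mathbb EW<\infty$. Fix a set $\mathcal A$ of $\ell$ devices, and let $k_t=|\mathcal S^t\cap\mathcal A|$. When $k_t\ge1$, generate $z^t$ as a sum of independent vectors $z_i^t\sim\mathcal{CN}(0,I_D/k_t)$, one for each $i\in\mathcal S^t\cap\mathcal A$. This does not change the law of the protocol.

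Let $\Pi_{\mathcal A}$ consist of $\Pi$, the inputs and private randomness of the devices outside $\mathcal A$, and all vectors $y_i^t=h_i^tx_i^t+z_i^t$. List its entries in the order in which they are generated. Given the earlier entries, the law of each entry depends on the input and private randomness of at most one device in $\mathcal A$. The likelihood therefore factorizes, and the $\xi_i$, $i\in\mathcal A$, are independent given $\Pi_{\mathcal A}$. By (6) and the arithmetic–geometric mean inequality,
$$\mathsf h\big(s/\sqrt\ell\,\big|\,\Pi\big)\ge\mathsf h\Big(\tfrac1{\sqrt\ell}\textstyle\sum_{i\in\mathcal A}\xi_i\,\Big|\,\Pi_{\mathcal A}\Big)\ge\mathsf h_0-\frac1\ell I(\xi_{\mathcal A};\Pi_{\mathcal A}).$$

Expand the mutual information by the chain rule. Only the reports and the vectors $y_i^t$ contribute. The divergence between $\mathcal{CN}(x,I_D/k)$ and $\mathcal{CN}(0,I_D/k)$ is $k\|x\|^2$, so
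$$I(\xi_{\mathcal A};\Pi_{\mathcal A})\le\beta+\mathbb E\sum_t\sum_{i\in\mathcal S^t\cap\mathcal A}k_t\,|h_i^t|^2\|x_i^t\|^2.$$

The protocol does not depend on $\mathcal A$, so we may average over all sets of size $\ell$. For $i\in\mathcal S^t$, the average of $k_t\mathbf 1\{i\in\mathcal A\}$ is at most
$$\frac\ell N\Big(1+\frac{(K-1)(\ell-1)}{N-1}\Big),$$
with $0/0=0$. The bracket equals $K$ for $\ell=N$. It is at most $2$ for $\ell=M$, because $M-1\le(N-1)/K$. These two choices give (7) and (8). ∎

Inequality (8) is the source of the exponent $3/2$ in (3). A random set of about $N/K$ devices has about one active member per round, so its members gain little from superposition, whatever the schedule.

We next apply the lemma to a search problem. Let $d=\lfloor D/2\rfloor$ and $r=e^{-201}$, and let $\theta,\xi_1,\dots,\xi_N\sim\mathcal N(0,I_d)$ be independent. The server announces a guess before the first round and after every round. A guess *hits* if it is within distance $r\sqrt d$ of $\theta$. The *cost* of a set of rounds is their number plus their received energy divided by $DK\rho$.

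**Lemma 4.** *Suppose that the inputs $a_i$ and the number $\tau>0$ satisfy one of the following:*

1. *$\tau<1$;*
2. *$a_i=\theta+m(\xi_i-\bar\xi)$, with $m=\sqrt N$ and $\tau=N/(2K)$;*
3. *$a_i=\theta+m(\xi_i-\bar\xi)$, with $m=N/\sqrt M$ and $\tau=N/(K\rho)$;*
4. *$a_i=\theta+m'\xi_i$, with $m'^2\ge\min\{N,K\tau,K^2\rho\tau\}$.*

*If $D$ is large enough in terms of $N,b,\tau,1/\rho$, every aggregation protocol hits at cost at most $\tau$ with probability at most $1/10$.*

*Proof.* See Appendix C. ∎

### B. Limits of Learning

We embed many copies of this search problem in a smooth loss, so that they must be solved one after another.

**Theorem 2.** *Suppose that $L\Delta\ge C\sqrt{NK}\epsilon^2$, $G\ge C\sqrt{NK}\epsilon$, and $D\ge D_0$, where $D_0$ is polynomial in $N$, $b$, $1/\rho$, $\sigma/\epsilon$, and $L\Delta/\epsilon^2$. For every scheme with*
$$T\le c\,\Phi(\epsilon)\,L\Delta/\epsilon^2,$$
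*there is an instance satisfying Assumptions 1–3 on which $\mathbb E\min_{0\le t\le T}\|\nabla f(w^t)\|^2>\epsilon^2$. All stochastic gradients of this instance have norm at most $C(\sqrt{L\Delta}+\sqrt{NK}\epsilon)+\sigma$.*

*Proof.* See Appendix D. ∎

By the last sentence, the converse also holds under the uniform gradient bound of [1], once that bound is at least the stated size. Combining Theorems 1 and 2 gives the following result.

**Corollary 1.** *Suppose that $L\Delta/\epsilon^2\ge C\sqrt{NK}\ln(2+G/\epsilon)$, $G\ge C\sqrt{NK}\epsilon$, and $D$ is large enough. The least $T$ for which some scheme guarantees $\mathbb E\|\nabla f(w^T)\|^2\le\epsilon^2$ is $\Theta(\Phi(\epsilon)L\Delta/\epsilon^2)$. The same holds for the criterion $\min_t\mathbb E\|\nabla f(w^t)\|^2\le\epsilon^2$ of [1].*

**Remark 2** (Number of scheduled devices). With exact gradients, the complexity $O(L\Delta/\epsilon^2)$ of an ideal uplink is attainable if and only if
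$$K=\Omega(\sqrt N)\quad\text{and}\quad\gamma K^{3/2}\ln(eN/K)=\Omega(\sqrt N).$$
For example, $\sqrt N$ devices per round suffice down to an SNR of order $N^{-1/4}/\ln N$. Gradient noise changes the answer. When $\sigma^2=N\epsilon^2$, the same complexity is attainable if and only if $K=\Omega(N)$ and $\gamma=\Omega(1/N)$.

**Remark 3** (Channel and importance awareness). MO-FL uses no reports, while Theorem 2 allows any fixed $b$. Hence reports of gradient importance do not improve the worst-case order, although they may help on particular datasets. If $\mathcal S^t$ is chosen independently of $h^t$, the right side of (13) below becomes $DK\gamma$, and Theorem 2 holds with $\gamma$ in place of $\rho$. The multiuser diversity [23] factor $\ln(eN/K)$ therefore requires channel-aware scheduling.

## V. Conclusions and Future Works

We determined the minimax round complexity of non-convex over-the-air FL for every scheduling budget and SNR. The characterization applies in high dimension to equally weighted devices with comparable path losses, which compute gradients at the broadcast model. The results are theoretical, and the constants are not optimized. MO-FL needs the problem constants and uses nearest-point lattice search, whose computational cost we have not bounded. Efficient lattice codes, widely unequal path losses, and local training steps remain to be studied.

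## Appendix A: Proof of Lemma 2

Each schedule depends only on the gains during the call, which are independent of the inputs. This gives (2) for Sample and Sweep.

*Sample.* In one round, $k=|\mathcal S^t|=\min\{X,K\}$, where $X$ is binomial with parameters $N$ and $K/(2N)$. Thus $\mathbb Ek\le K/2$ and $\operatorname{Var}k\le\operatorname{Var}X\le K/2$. Also $k\ge X-X^2/(4K)$, which gives $\mathbb Ek\ge K/4$.

Given $k$, the set $\mathcal S^t$ is uniform. For fixed inputs, $\sum_{i\in\mathcal S^t}a_i$ therefore has mean $(\mathbb Ek)\bar a$ and variance at most
$$\frac{\mathbb Ek}{N}\sum_i\|a_i-\bar a\|^2+(\operatorname{Var}k)\|\bar a\|^2\le\frac K{2N}\sum_i\|a_i\|^2.$$
The noise in (4) adds $A^2/\rho$. Dividing by $(\mathbb Ek)^2$ and averaging $\tau$ conditionally independent rounds proves the claim.

*Sweep.* The output is $\mathbf 1\{\text{success}\}\,P_q^{-1}\big(\bar a+\frac1{qN}\sum_t\zeta^t\big)$. It is conditionally unbiased, with MSE at most
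$$\frac{1-P_q}{P_q}A^2+\frac{\tau_qA^2}{P_q\,\rho\,q^2N^2}.$$
Now use Lemma 1 and $\tau\le qN/K\le2\tau$.

*Commit.* The lattices exist by an argument of Rogers [19], which we recall. Start from the cubic lattice $\Lambda$ of spacing $\lambda$. While some $x\in\Lambda/3$ has distance at least $\lambda$ from $\Lambda$, replace $\Lambda$ by the lattice $\Lambda\cup(\Lambda+x)\cup(\Lambda-x)$. This keeps the minimum distance at least $\lambda$ and divides the covolume by three, so the process stops. The final covering radius $R$ satisfies $R\le R/3+\lambda$.

It follows that $\|a_i-a_i'\|\le A/4$. The schedule fails with probability at most $1/16$, independently of the inputs, so $\mathbb E\|a_i-\tilde a_i\|^2\le A^2/8$. The shift $\varsigma$ makes the transmitted block uniform. Its expected squared norm given the gains is thus at most $4A^2/q_0=(12\lambda)^2$, which gives (2).

In each block and round, the noiseless signal is a lattice point. The decoding error is therefore $Q(\zeta)$, the lattice point nearest to the block noise $\zeta$. These errors are symmetric, mutually independent, and independent of the gains and inputs. They satisfy
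$$\|Q(\zeta)\|\le2\|\zeta\|\,\mathbf 1\{\|\zeta\|\ge\lambda/2\}.$$
For a block of size $D'$, we have $\mathbb E\|\zeta\|^2\le288\lambda^2/(\rho q_0)\le\lambda^2/16$. The chi-square Chernoff bound gives $\Pr(\|\zeta\|\ge\lambda/2)\le(4e^{-3})^{D'/2}\le e^{-0.8D'}$. By Cauchy–Schwarz and $\mathbb E\|\zeta\|^4\le3(\mathbb E\|\zeta\|^2)^2$,
$$\mathbb E\|Q(\zeta)\|^2\le\lambda^2e^{-D/(5q_0)}.$$
Summing over the $q_0$ blocks and $\tau_{q_0}$ rounds, and dividing by $N^2$, completes the proof. ∎

## Appendix B: Proof of Theorem 1

The definitions of $B$ and $n_1,n_2,n_3$ give
$$n_1^2\nu\le4B,\qquad n_2\nu\le2B,\qquad \frac{n_3}{K^2\rho}\le2B,\qquad n_3\le2N,\tag{9}$$
$$n_2B\ge\frac NK+\sqrt N,\qquad n_3B\ge\frac NK\Big(1+\frac1\rho\Big)+\sqrt N.\tag{10}$$

*Validity of the calls.* Each step has length at most $\delta/L$. Hence, for $j\in\{1,2,3\}$ and $|k-k'|\le n_j$,
$$\|g_{i,k}-g_{i,k'}\|_{L^2}\le n_j\delta+2\sigma_B\le3n_j\delta.$$
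This justifies the scales at levels 0, 1, and 2.

At $k=0$, we have $\|g_{i,0}\|_{L^2}\le G+\sigma_B\le3\cdot2^{\ell_0}n_3\delta$. Each Commit halves the bound, so afterwards $\|g_{i,0}-c_i\|_{L^2}\le3n_3\delta$. By the next level-3 step, the bound has grown to at most $6n_3\delta$, and one Commit restores it. By induction and (10), Lemma 2 applies to every call.

*Number of rounds.* Put $n_0=1$. By (10), a step $k\ge1$ of level $j$ takes $O(n_jB)$ rounds, and there are at most $n/n_j$ such steps. Step $0$ takes $O(\ell_0n_3B)$ rounds. This proves (5).

*Estimation error.* Unroll the recursion for $\hat g_k$. Then $\hat g_k-\bar g_k$ is the sum of the errors of all Commit calls so far and of the calls listed below. By Lemma 2, these errors are martingale differences, so their MSEs add.

| Level | Number of calls | Total MSE divided by $C\delta^2$ |
|---|---|---|
| 0 | at most $1$ | $\nu n_1^2/B$ |
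| 1 | at most $n_2/n_1$ | $\nu n_2/B$ |
| 2 | at most $n_3/n_2$ | $n_3/(K^2\rho B)+n_2n_3/N^2$ |
| 3 | $1$ | $n_3/(K^2\rho B)+n_3^2/N^2$ |

Every entry of the last column is $O(1)$ by (9). Each Commit has $A\le12N\delta(2+G/\delta)$, so together the Commit calls contribute at most
$$144\,T\delta^2(2+G/\delta)^2e^{-D/(5q_0)}\le\delta^2,$$
by the condition on $D$. Finally, $\mathbb E\|\bar g_k-\nabla f(w_k)\|^2\le\sigma_B^2/N\le\delta^2$. Thus $e_k=\hat g_k-\nabla f(w_k)$ satisfies $\mathbb E\|e_k\|^2\le C_1\delta^2$, where $C_1$ does not depend on $c_0$.

*Descent.* Smoothness gives
$$f(w_{k+1})\le f(w_k)-\frac\delta L\|\hat g_k\|+\frac\delta L\|e_k\|+\frac{\delta^2}{2L}.$$
Let $Z=(\frac1n\sum_k\|e_k\|^2)^{1/2}$. Summing over $k$ yields $\frac1n\sum_k\|\hat g_k\|\le\frac32\delta+Z$, so $\|\hat g_{\hat k}\|\le3\delta+2Z$. The index $\hat k$ is uniform on at least $n/2$ indices, so $\mathbb E\|e_{\hat k}\|^2\le2\mathbb EZ^2$. Therefore
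$$\mathbb E\|\nabla f(w^T)\|^2\le2\mathbb E(3\delta+2Z)^2+4\mathbb EZ^2\le(36+20C_1)\delta^2.$$
Choose $c_0=(36+20C_1)^{-1/2}$. ∎

## Appendix C: Proof of Lemma 4

Stop the protocol after $\lfloor\tau\rfloor$ rounds, so that there are at most $\tau+1$ guesses. A ball of radius $r\sqrt d$ has volume at most $(2\pi er^2)^{d/2}$. Under an isotropic Gaussian law with variance at least $1/2$ per coordinate, its probability is therefore at most
$$(2er^2)^{d/2}\le e^{-200d}.\tag{11}$$
This settles case 1, where the only guess is independent of $\theta$. From now on, let $\tau\ge1$.

*Case 2, and case 4 with $m'^2\ge\min\{N,K\tau\}$.* The set $\mathcal U$ of devices that are ever scheduled has size at most $\min\{N,K\tau\}$. Fix a possible value of $\mathcal U$ and of all reports. Simulate the protocol with these reports, aborting if it schedules a device outside $\mathcal U$. The simulated guesses depend only on $(a_i)_{i\in\mathcal U}$ and on independent randomness.

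In case 2, the $a_i$ are independent $\mathcal N(0,NI_d)$ vectors with average $\theta$. Given $(a_i)_{i\in\mathcal U}$, the vector $\theta$ is thus Gaussian with variance $1-|\mathcal U|/N\ge1/2$ per coordinate. In case 4, this variance is $(1+|\mathcal U|/m'^2)^{-1}\ge1/2$.

The actual run equals one of the simulations. By (11) and a union bound, it hits with probability at most $2^{N+Nb\tau}(\tau+1)e^{-200d}$, which is below $1/10$ for large $D$.

*Capping the energy.* For the remaining cases, put $W_0=\tau DK\rho\le3d\tau K\rho$. Modify the protocol as follows. Before transmitting, each scheduled device announces its received energy, rounded up to a multiple of $W_0/(N\tau)$, or announces that it exceeds $2W_0$. If the announced total exceeds $2W_0$, all devices stay silent from then on.

Rounding adds at most $W_0$, so every hit of cost at most $\tau$ is preserved. The new protocol has $W\le2W_0$ and $\beta\le N\tau(b+\ln(2N\tau+3))$, which does not depend on $D$. By Fano's inequality and (11),
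$$\Pr(\text{hit})\le\frac{I(\theta;\Pi)+\ln2}{200d-\ln(\tau+1)}.$$
It suffices to prove $I(\theta;\Pi)\le13d+\beta(1+1/\rho)$.

*Case 3.* The inputs $a_i$ are dependent, but a protocol can generate them from the independent vectors $\xi_i$. Prepend $M$ rounds with unit gains, in which the devices, in groups of at most $K$, each send $\xi_i/\sqrt2$ once. Summing the real parts of the outputs and multiplying by $\sqrt2$ gives a public vector
$$\tilde s=s-\sqrt M\,\theta.$$
Here $\theta\sim\mathcal N(0,I_d)$ is formed from the channel noise and is independent of the $\xi_i$. Device $i$ now computes
$$(N\xi_i-\tilde s)/\sqrt M=\theta+m(\xi_i-\bar\xi)=a_i$$
and runs the given protocol. Let $\Pi$ be the combined transcript. Its expected energy is at most $Nd/2+6Nd$. Since $\tilde s$ is public, (8) gives
$$\mathsf h(\theta|\Pi)=\mathsf h\big(s/\sqrt M\,\big|\,\Pi\big)\ge\mathsf h_0-\beta-13d,$$
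as required.

*Case 4 with $m'^2\ge K^2\rho\tau$.* We combine (7) with the converse argument for the Gaussian CEO problem [21], [22]. Put $\omega=m'^2/N$, $R=(\beta+2KW_0)/(Nd)$, and $X=\mathsf P(\theta|\Pi)$. Applying (7) for each fixed $\theta$ gives $\mathsf P(\bar a|\theta,\Pi)\ge\omega e^{-2R}$.

Write $\theta=\bar a/(1+\omega)+\eta$, where $\eta\sim\mathcal N(0,\frac\omega{1+\omega}I_d)$ is independent of $(a_1,\dots,a_N,\Pi)$. Expanding $\mathsf h(\theta,\bar a|\Pi)$ in both orders gives
$$\mathsf P(\bar a|\Pi)\,\frac\omega{1+\omega}=X\,\mathsf P(\bar a|\theta,\Pi)\ge X\omega e^{-2R}.$$
By (6),
$$X\ge\frac{\mathsf P(\bar a|\Pi)}{(1+\omega)^2}+\frac\omega{1+\omega}\ge\frac{e^{-2R}X+\omega}{1+\omega}.$$
Hence $1/X\le1+2R/\omega$, and
$$I(\theta;\Pi)=\frac d2\ln\frac1X\le\frac{\beta+2KW_0}{m'^2}\le\frac\beta\rho+6d.\qquad∎$$

## Appendix D: Proof of Theorem 2

We use a randomly rotated chain, as in [12], [13]. Peng *et al.* [14] hide each stage in the average of the components and add the costs of the stages, and we use the same principle. Here each hidden average is a *key* that unlocks an independent direction of the chain. All keys share one subspace of dimension $d=\lfloor D/2\rfloor$, so that each is expensive to send over $D$ channel uses.

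### 1) The loss functions

Fix a smooth nondecreasing function $\vartheta$ that equals $0$ on $(-\infty,2]$ and $1$ on $[3,\infty)$. Since $1-\vartheta$ is nonnegative with bounded second derivative, $\vartheta'^2\le C(1-\vartheta)$. Fix a smooth $\varphi$ with $\varphi(0)=0$ and $0\le\varphi'\le1$, such that $\varphi'=0$ on $[-1,1]\cup[4,\infty)$ and $\varphi'=1$ on $(-\infty,-2]\cup[2,3]$. In any dimension, define
$$\pi_R(x)=x\big[1-\vartheta(1+\|x\|^2/R^2)\big],\qquad \psi(x)=1-\vartheta(1+2\|x\|^2/r^2).$$
The map $\pi_R$ is the identity for $\|x\|\le R$, and $\|\pi_R\|\le\sqrt2R$. Its first two derivatives are bounded by universal constants $C_\pi\ge1$ and $C/R$. The bump $\psi$ equals $1$ for $\|x\|\le r/2$ and $0$ for $\|x\|\ge r$. Let $H_R$ be the Huber function, with $H_R(0)=0$ and $\nabla H_R(x)=x\min\{1,R/\|x\|\}$.

Write $w=(u,v)\in\mathbb R^{D-d}\times\mathbb R^d$. Take orthonormal $o_1,\dots,o_J\in\mathbb R^{D-d}$ and vectors $a_{ij}\in\mathbb R^d$ with keys $\theta_j=\frac1N\sum_ia_{ij}$, such that
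$$\|\theta_j\|\le2,\qquad\|a_{ij}\|\le2(1+m).\tag{12}$$
Put $p_j=\langle o_j,\pi_R(u)\rangle$ and $\chi_j(p)=(1-\vartheta(p_j))\prod_{l<j}\vartheta(p_l)$. Define
$$\Gamma_i(p,v)=\sum_{j=1}^J\chi_j(p)\Big[\langle a_{ij},\pi_{R_0}(v)\rangle+4\mu\,\psi(v-\theta_j)\,\pi_2(p_j)\Big],$$
$$F_i(w)=\mu H_R(u)+H_{R_0}(v)-A_0\sum_{j=1}^J\varphi(p_j)-\Gamma_i(p,v).$$

The constants are chosen in the following order. Set $R_0=2C_\pi+2$. Choose $\mu\in(0,1/4]$ with $4\mu\|\nabla\psi\|_\infty\|\pi_2\|_\infty\le r/4$. Choose $A_0$ with $\|\nabla\bar\Gamma\|\le A_0-2$, which the next proof shows can be done universally. Finally, set $R=3C_\pi A_0\sqrt J/\mu$.

Let $F_i^{(j)}$ denote $F_i$ with $o_j,\dots,o_J$ replaced by zero.

**Lemma 5.** *There are universal constants $C_2,c_1>0$ with the following properties.*

1. *$F_i$ is $C_2(1+m)$-smooth, $\|\nabla F_i(0)\|\le C_2(1+m)$, $\|\nabla F_i\|\le C_2(\sqrt J+m)$, and $\bar F(0)-\inf\bar F\le C_2J$.*
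2. *If $p_J<2$, then $\|\nabla\bar F(w)\|\ge c_1$.*
3. *If $|p_l|<1$ for all $l\ge j$ and $\|v-\theta_j\|>r$, then $\nabla F_i(w)=\nabla F_i^{(j)}(w)$.*
4. *$\nabla F_i^{(j)}(w)$ is the sum of $\mathsf M(w)a_{ij}$ and a term involving only data with stage index below $j$. The matrix $\mathsf M(w)$ depends only on $w,o_1,\dots,o_{j-1}$, and $\|\mathsf M(w)\|\le C_2$.*

*Proof.* We first show that $X(p)=\sum_j\alpha_j\chi_j(p)$ has universally bounded gradient and Hessian for any constants $|\alpha_j|\le1$. Consider independent trials with success probabilities $\vartheta_l=\vartheta(p_l)$. Then $\chi_j$ is the probability that trial $j$ is the first failure. Hence $X$ is affine in each $\vartheta_l$, and for $l<l'$,
$$\Big|\frac{\partial X}{\partial\vartheta_l}\Big|\le2\prod_{k<l}\vartheta_k,\qquad\Big|\frac{\partial^2X}{\partial\vartheta_l\,\partial\vartheta_{l'}}\Big|\le2\prod_{k<l',\,k\ne l}\vartheta_k.$$
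Since $\vartheta'^2\le C(1-\vartheta)$, the quantity $(\partial X/\partial p_l)^2$ is at most $C$ times the probability that $l$ is the first failure. Likewise, $(\partial^2X/\partial p_l\partial p_{l'})^2$ is at most $C$ times the probability that $l$ and $l'$ are the first two failures. Each family of probabilities sums to at most one. This bounds the gradient and the Frobenius norm of the off-diagonal part of the Hessian. The diagonal entries are at most $2\|\vartheta''\|_\infty$ in absolute value, which proves the claim.

Each bracket in $\Gamma_i$ has value, gradient, and Hessian bounded by $C(1+m)$. Apply the product rule. In the terms that differentiate $\chi_j$, use the claim with the bracket values or their directional derivatives as coefficients. In the other terms, use $\sum_j\chi_j\le1$. This bounds $\Gamma_i$ and its first two derivatives by $C(1+m)$, and those of $\bar\Gamma$ by $C$.

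The function $\sum_j\varphi(p_j)$ is at most $3J$, and has gradient norm at most $\sqrt J$ and bounded Hessian. Composition with $\pi_R$ adds a Hessian term of norm at most $C(\sqrt J+m)/R\le C(1+m)$. Together with $\varphi'(0)=0$, these facts prove part 1.

For part 2, first suppose $\|u\|\ge R$. Then $\|\nabla_u\bar F\|\ge\mu R-C_\pi A_0(\sqrt J+1)\ge1$. If $\|u\|<R$, then
$$\langle o_l,\nabla_u\bar F\rangle=\mu p_l-A_0\varphi'(p_l)-\partial\bar\Gamma/\partial p_l.$$
This is at most $3\mu-2\le-1$ whenever $p_l\in(-\infty,-2]\cup[2,3]$.

If no coordinate lies in that set, let $j$ be the first index with $p_j<2$. Then $|p_j|<2$. Near this point, $\chi_j=1$ and all other $\chi_l$ vanish. There are three cases.

- If $\|v-\theta_j\|\le r/2$, then $\langle o_j,\nabla_u\bar F\rangle\le2\mu-4\mu=-2\mu$.
- If $\|v-\theta_j\|>r/2$ and $\|v\|\le R_0$, then $\|\nabla_v\bar F\|\ge\|v-\theta_j\|-r/4\ge r/4$.
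- If $\|v\|>R_0$, then $\|\nabla_v\bar F\|\ge R_0-2C_\pi-r/4\ge1$.

Thus $c_1=\min\{2\mu,r/4\}$ works.

For part 3, $\varphi(p_l)$ and $\vartheta(p_l)$ vanish near $w$ for all $l\ge j$, and so does $\psi(v-\theta_j)$. The two functions therefore agree near $w$.

For part 4, the only term of $F_i^{(j)}$ that involves data of stage $j$ or later is $-\langle a_{ij},\pi_{R_0}(v)\rangle\prod_{l<j}\vartheta(p_l)$. Its gradient is linear in $a_{ij}$, and the claim above bounds the corresponding matrix. ∎

### 2) Four random instances

Set
$$\lambda=\frac{2\epsilon}{c_1},\qquad\ell=\frac{C_2(1+m)\lambda}{L},\qquad J=\Big\lfloor\frac{L\Delta}{C_2^2(1+m)\lambda^2}\Big\rfloor,\qquad f_i(w)=\lambda\ell\,F_i(w/\ell).$$
We only use $m\le\sqrt{NK}$, so the hypotheses give $J\ge1$. When (12) holds, Lemma 5 gives Assumptions 1 and 3 and $\|\nabla f_i\|\le C(\sqrt{L\Delta}+\sqrt{NK}\epsilon)$. It also gives $\|\nabla f(w)\|\ge2\epsilon$ whenever $p_J<2$. From now on, $p$ and $v$ refer to the point $w/\ell$.

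Draw the frame $(o_j)$ uniformly. Independently for each $j$, let $(a_{ij})_i$ be a copy of $\big((\theta+m(\xi_i-\bar\xi))/\sqrt d\big)_i$. The four instances are as follows.

| Instance | $m$ | Gradients | $\tau$ |
|---|---|---|---|
| 1 | $0$ | exact | $1/2$ |
| 2 | $\sqrt N$ | exact | $N/(2K)$ |
| 3 | $N/\sqrt M$ | exact | $N/(K\rho)$ |
| 4 (if $\sigma>0$) | $0$ | noisy | $\max\big\{\frac1{\kappa^2N},\frac1{\kappa\sqrt K},\frac1{\kappa K\sqrt\rho}\big\}$ |

Here $\kappa=4C_2\lambda/\sigma$. In instance 4, each gradient has independent noise $\frac\sigma{2\sqrt D}\,\zeta\,\mathbf 1\{\|\zeta\|\le2\sqrt D\}$ with $\zeta\sim\mathcal N(0,I_D)$. This noise has mean zero and norm at most $\sigma$.

The values of $\tau/(1+m)$ sum to at least $c\,\Phi(\epsilon)$. One instance therefore has $J\tau\ge c\,\Phi(\epsilon)L\Delta/\epsilon^2$. It suffices to show that, for each instance, every scheme with $T\le J\tau/40$ fails.

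### 3) An idealized run

Run the scheme with a counter $j$, initially $1$. Whenever a model is announced, including the output, increase $j$ as long as $j\le J$ and $\|v-\theta_j\|\le r$. Stop if $j=J+1$. Otherwise compute the gradients of that round from $F_i^{(j)}$ instead of $F_i$, with untruncated noise in instance 4.

*Stage $j$* consists of the rounds answered with $F_i^{(j)}$. Call it *cheap* if it is completed at cost at most $\tau$.

Condition on the frame, the data of earlier stages, and the whole history at the moment the counter reaches $j$. The vectors $(a_{ij})_i$ are independent of these. Continuing to answer with $F_i^{(j)}$ defines an aggregation protocol whose guesses are $\sqrt d\,v$. In instances 1–3, Lemma 4 shows that the stage is cheap with probability at most $1/10$.

The same bound holds in instance 4. If $\tau<1$, use case 1 of Lemma 4. Otherwise, put $\theta=\sqrt d\,\theta_j$. By part 4 of Lemma 5, each gradient is equivalent to an observation $\mathsf A_t\theta+\zeta$, where $\mathsf A_t$ is public and $\|\mathsf A_t\|\le\kappa$.

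Give device $i$ the input $\theta+m'\xi_i$ with $m'^2=1/(\kappa^2\tau)$. By sufficiency of the Gaussian sample mean, it can generate $\lfloor\tau\rfloor$ samples that, given $\theta$, are independent with law $\mathcal N(\theta,\lfloor\tau\rfloor m'^2I_d)$. Applying $\mathsf A_t$ to the next sample gives mean $\mathsf A_t\theta$ and covariance at most $I_D$. Adding private Gaussian noise then reproduces the observation exactly. By the choice of $\tau$, the number $m'^2$ equals $N$, $K\tau$, or $K^2\rho\tau$, so case 4 of Lemma 4 applies.

By Markov's inequality, fewer than $J/2$ stages are cheap with probability at least $4/5$.

### 4) Comparison with the actual run

Let $\mathcal E$ be the event that (12) holds, no gradient noise is truncated, and every model of the idealized run has $|p_l|<1$ for all $l$ that are at least the updated counter.

To bound the last condition, fix $l$ and consider the run whose counter is capped at $l$. It agrees with the idealized run while the counter is at most $l$, and it uses the frame only through $o_1,\dots,o_{l-1}$. Given these vectors and the capped run, $o_l$ is uniform on the unit sphere of a subspace of dimension at least $D-d-J$. By concentration on the sphere, each of its models has $|p_l|\ge1$ with probability at most $2e^{-(D-d-J)/(4R^2)}$. Adding Gaussian norm tails for the other two conditions gives
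$$\Pr(\mathcal E^c)\le2J(T+1)e^{-(D-d-J)/(4R^2)}+CN(J+T)e^{-cd}\le\tfrac1{10}$$
for $D\ge D_0$. This requirement and those of Lemma 4 are polynomial in the stated parameters. On $\mathcal E$, part 3 of Lemma 5 and induction over the rounds show that the actual and idealized runs coincide until the counter reaches $J+1$.

On any admissible instance, (2) bounds the expected received energy of a round. With $x=\ln(N/K)$,
$$\mathbb E\sum_{i\in\mathcal S^t}|h_i^t|^2\|x_i^t\|^2\le\gamma D\Big(Kx+\sum_{i=1}^N\mathbb E\big(|h_i^t|^2-x\big)_+\Big)=DK\rho.\tag{13}$$
The actual run thus has expected cost at most $2T$. The probability that (12) holds and the cost exceeds $20T$ is at most $1/10$.

Consequently, with probability at least $3/5$, the event $\mathcal E$ holds, the cost is at most $20T$, and fewer than $J/2$ stages are cheap. On this event, completing all stages would cost more than $J\tau/2\ge20T$. The counter therefore never exceeds $J$, and all of $w^0,\dots,w^T$ satisfy $|p_J|<1$ and $\|\nabla f(w^t)\|\ge2\epsilon$.

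By averaging, some fixed admissible instance has this property with probability at least $3/5$. On that instance,
$$\mathbb E\min_{0\le t\le T}\|\nabla f(w^t)\|^2\ge\tfrac{12}5\epsilon^2>\epsilon^2.\qquad∎$$
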